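\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\alg}{\texttt{DPCancel}}
\newcommand{\search}{\texttt{Search}}

\title{The Memory Cost of Private Quantiles in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alabi, Ben-Eliezer and Chaturvedi asked what can be gained in bounded space private quantile estimation when the stream arrives in random order. We determine the answer for every quantile, memory size and privacy parameter $\eps\le1$, up to factors polylogarithmic in the stream length $n$ and the universe size. With $s$ words of memory and $\eps$-differential privacy, the optimal rank error for the element of rank $k\le\lceil n/2\rceil$ is
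\[
\tilde\Theta\Big(\min\Big\{k,\ \Big(\frac{k}{s^2}\Big)^{1/3}+\frac1s\Big(\frac k\eps\Big)^{1/3}+\frac1\eps\Big\}\Big).
\]
The middle term arises only when memory and privacy are constrained together. It yields an unconditional exponential separation between private and non-private streaming for a single release of the median under record-level privacy. Error $\tilde O(n^{1/3})$ takes polylogarithmic memory without privacy, and $\tilde\Theta(n^{1/9})$ memory when $\eps=n^{-1/3}$. The middle term vanishes if the order of arrival is secret. Our algorithm maintains a linear sketch and cancels the records it no longer needs by inserting later records with negative weights. To our knowledge, the trade-off it achieves is new even without privacy.
\end{abstract}

\section{Introduction}

The $q$-quantile of $n$ ordered values is the one of rank $k=\lceil qn\rceil$. Medians and percentiles are often computed from data that are both too large to store and too sensitive to expose. One then wants an algorithm that reads the data once, uses little memory, satisfies differential privacy (DP), and returns a value whose rank is close to $k$.

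Alabi, Ben-Eliezer and Chaturvedi~\cite{ABC22} began the study of this problem. They obtained rank error $\alpha n$ with $\tilde O(1/(\alpha\eps))$ words, compared with about $1/\alpha$ words without privacy. Two of their closing questions motivate this paper. The first is how the costs of approximation and of privacy combine: must they multiply, or can they add? The second is what happens when the dataset is arbitrary but its order is random.

Without privacy, random order helps a great deal. The median can be found exactly with about $\sqrt n$ words~\cite{MP80}, and to within $n^{1/3+o(1)}$ ranks with a constant number of words~\cite{MV12}. But accuracy of the latter kind rests on a few late records, each of which stands in for many records that were forgotten. A private algorithm cannot let any record have that much influence. This leads to the following question.
\begin{quote}
\emph{How much memory does it take to estimate a quantile of a randomly ordered stream privately, and is it more than it takes without privacy?}
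\end{quote}
We require privacy for every pair of neighboring streams, in whatever order they arrive. Randomness of the order is used only for accuracy.

\subsection{Our Contributions}

Let $\calX$ be the data universe, assume by symmetry that $k\le\lceil n/2\rceil$, and define
\[
\Phi(k,s,\eps)=\min\Big\{k,\ \Big(\frac{k}{s^2}\Big)^{1/3}+\frac1s\Big(\frac k\eps\Big)^{1/3}+\frac1\eps\Big\}.
\]
A tilde hides powers of $\log(n|\calX|)$.

\begin{enumerate}
\item We give an $\eps$-DP algorithm, \alg, that uses $\tilde O(s)$ words and has rank error $\tilde O(\Phi(k,s,\eps))$ in random order (Theorem~\ref{thm:upper}). Already the case $\eps=1$ appears to be new as a non-private result. It matches the lower bound of Guha and McGregor~\cite{GM09} over the whole range between the algorithms of~\cite{MP80} and~\cite{MV12}.

\item We prove that for $|\calX|\ge n$, every private algorithm with $s$ words has error $\Omega(\Phi(k,s,\eps))$ (Theorem~\ref{thm:lower}). This holds for $(\eps,\delta)$-DP with $\delta$ as large as $\eps/30$, and places no restriction on how the memory is used. It gives the exponential separation stated in the abstract (Corollary~\ref{cor:sep}).

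\item For records with $m$ columns and one quantile per column, we show that the optimal error under $\eps$-DP with $sm$ words is $\tilde\Theta(\Phi(k,s,\eps/m))$, now also hiding powers of $\log m$. So privacy can cost a polynomial factor in memory even at $\eps=1$.

\item If the stream is secretly shuffled, and the shuffle counts toward privacy, the optimal error for one column is $\Phi$ without its middle term (Theorem~\ref{thm:shuffle}). A shuffler can therefore reduce the memory of a trusted curator exponentially.
\end{enumerate}

These results also settle the first question of~\cite{ABC22} for random order. Fix a target error $E$ that exceeds $1/\eps$ by a large enough polylogarithmic factor and is at most a small constant times $k$. Put $s_0=\sqrt{k/E^3}$. The optimal number of words is $\tilde\Theta(1+s_0)$ without privacy, and with privacy it is
\[
\tilde\Theta\big(1+s_0+s_0^{2/3}\,\eps^{-1/3}\big).
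\]
The extra cost is a weighted geometric mean of $s_0$ and $1/\eps$. It never exceeds their sum, and it is negligible once $s_0\ge1/\eps$.

\section{Related Work}

\subsection{Quantiles of Streams}

For worst-case order, the sketches of Greenwald and Khanna~\cite{GK01}, Karnin, Lang and Liberty~\cite{KLL16}, and Gupta, Singhal and Wu~\cite{GSW24} give error $\tilde O(n/s)$ with $s$ words. Linear sketches over dyadic intervals also support deletions~\cite{GKMS02,WLYC13}. We use the version built on CountSketch~\cite{CCF02}.

For random order, Munro and Paterson~\cite{MP80} find the exact median with about $\sqrt n$ words by keeping a window of values around the running median. Guha and McGregor~\cite{GM09} achieve error $\tilde O(\sqrt k)$ in polylogarithmic space. They also prove that error $E$ for the median requires $\tilde\Omega(\sqrt{n/E^3})$ space. The first term of our lower bound is thus theirs, up to logarithms. We rederive it because our argument gives it at no extra cost. The shifting sands algorithm of McGregor and Valiant~\cite{MV12} attains error $n^{1/3+o(1)}$ while storing a constant number of elements and counters. From this line of work we take the shrinking window and the use of later records to learn about earlier ones. Unlike those algorithms, ours is not comparison-based.

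\subsection{Differential Privacy}

\paragraph{Private quantiles:} With unlimited memory, the exponential mechanism has rank error $O(\eps^{-1}\log|\calX|)$~\cite{MT07,Smith11}. Alabi et al.~\cite{ABC22} run it on a Greenwald--Khanna sketch. Kaplan and Stemmer~\cite{KS21} sanitize the stream block by block, which removes the dependence of the space on $\eps$ when $n\gtrsim1/(\alpha^2\eps)$. Zhao et al.~\cite{Zhao22} add Gaussian noise to the counters of a dyadic CountSketch. These sketches are designed for worst-case order, and their error guarantees with $s$ words are no better than $n/s$.

\paragraph{Making approximations private:} Blocki et al.~\cite{BGMZ23} and T\v{e}tek~\cite{Tetek22} give general transformations that scale the noise to the error of a non-private algorithm, as~\cite{ABC22} does for quantiles. This multiplies the error by at least $1/\eps$. For our problem the right factor is $(1+1/(\eps s))^{1/3}$, apart from the additive $1/\eps$.

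\paragraph{Space lower bounds:} Dinur et al.~\cite{DSWZ23} separate private from non-private space for a specially built problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi~\cite{ELM26} give unconditional separations for natural problems, quantiles among them. Their setting has user-level privacy, users who update their values many times, and an output after every update. In ours, each individual contributes one record and one value is released. We know of no earlier separation for a natural problem in this setting.

\section{Preliminaries and Notation}

Logarithms are in base two, $[a]=\{1,\dots,a\}$, and $\calX=[U]$. Throughout, $n\ge2$, $\eps\in(0,1]$, and $s$ is a positive integer.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
An algorithm $\calA$ is \emph{$(\eps,\delta)$-DP} if $\pr[\calA(x)\in O]\le e^\eps\,\pr[\calA(x')\in O]+\delta$ for all sets $O$ and all streams $x,x'$ of length $n$ that differ in one position. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
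\end{definition}

Iterating the definition shows that if $x$ and $x'$ differ in at most $t$ positions, then
\begin{equation}\label{eq:group}
\pr[\calA(x)\in O]\le e^{t\eps}\big(\pr[\calA(x')\in O]+t\delta\big).
\end{equation}

\subsection{Quantiles in Random Order}

\begin{definition}
Fix a dataset $x_1,\dots,x_n$ and a target rank $k$. The \emph{rank error} of $y\in\calX$ is the distance from $k$ to the interval $\big[\,|\{i:x_i<y\}|,\ |\{i:x_i\le y\}|\,\big]$. The dataset is \emph{in random order} if it is permuted uniformly at random before it is streamed.
\end{definition}

An $\alpha$-approximate $q$-quantile in the sense of~\cite{ABC22} is a point with rank error at most $\alpha n$ for $k=\lceil qn\rceil$. Reversing the universe replaces $k$ by $n+1-k$ and changes errors by at most one, so we assume $1\le k\le\lceil n/2\rceil$. The constant output $1$ has error at most $k$.

Algorithms make one pass and know $n$ and $k$. An algorithm \emph{uses $S$ bits} if it has at most $2^S$ states between records. In the lower bound it may also use, free of charge, its position in the stream, a read-only random string, and unlimited computation. In the upper bound all memory is counted.

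Let $Y$ be binomial with mean $\theta$. The Chernoff exponent $y\ln(y/\theta)-y+\theta$ is at least $(y-\theta)^2/(2\max\{y,\theta\})$. So for any $u>0$, with probability at least $1-2e^{-u/2}$,
\begin{equation}\label{eq:chernoff}
(Y-\theta)^2\le u\max\{Y,\theta\}.
\end{equation}
Elementary algebra shows that \eqref{eq:chernoff} implies
\begin{equation}\label{eq:conseq}
|Y-\theta|\le\sqrt{u\theta}+u
\qquad\text{and}\qquad
\max\{Y,\theta\}\le2\min\{Y,\theta\}+u.
\end{equation}

\subsection{The Non-private Sketch}\label{sec:sketch}

For $\ell\in[d]$, \emph{level $\ell$} is the partition of $[2^d]$ into $2^\ell$ intervals of equal length. For $0<y<2^d$, the set $[y]$ is the disjoint union of a family $\mathcal D(y)$ of such intervals, at most one per level. For a signed measure $\mu$ on $[2^d]$, write
\[
\|\mu\|_1=\sum_x|\mu(x)|,\qquad
\|\mu\|_*=\max_{\ell}\Big(\sum_{A\text{ in level }\ell}\mu(A)^2\Big)^{1/2}.
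\]
A \emph{sketch of width $B$} has $B$ counters per level. Each interval $A$ gets a uniform bucket $h(A)\in[B]$ and a uniform sign $\sigma(A)$. Within a level the buckets are pairwise independent, as are the signs, and the signs are independent of the buckets. Counter $b$ of a level holds the sum of $\sigma(A)\mu(A)$ over the intervals of that level with $h(A)=b$. The estimate $\hat\mu(y)$ is the sum, over $A\in\mathcal D(y)$, of $\sigma(A)$ times the counter of $A$. The following bounds are standard~\cite{CCF02,WLYC13}.

\begin{lemma}\label{lem:sketch}
The error $\Err_y(\mu)=\hat\mu(y)-\mu([y])$ is linear in $\mu$. For fixed $\mu$ and $y$,
\[
\Ex|\Err_y(\mu)|\le d\,\|\mu\|_1/B
\qquad\text{and}\qquad
\Ex|\Err_y(\mu)|\le d\,\|\mu\|_*/\sqrt B .
\]
\end{lemma}

\begin{proof}
Each $A\in\mathcal D(y)$ contributes $\sum_{A'\ne A}\ind[h(A')=h(A)]\,\sigma(A)\sigma(A')\mu(A')$ to the error, where $A'$ ranges over the level of $A$. This sum has expected absolute value at most $\|\mu\|_1/B$. Its second moment is $\sum_{A'\neq A}\mu(A')^2/B\le\|\mu\|_*^2/B$.
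\end{proof}

\section{A Differentially Private Algorithm}\label{sec:upper}

\alg{} (Algorithm~\ref{alg:main}) divides the stream into $O(\log n)$ phases. After each phase it privately narrows a window of values that contains the quantile. When a fraction $\rho$ of the stream remains, the window holds about $\sqrt{k\rho}$ records. A sketch of these records alone would have error about $\sqrt{k\rho}/s$. Two problems stand in the way.

\paragraph{Removing forgotten records:} The sketch also contains the records that have left the window, and we no longer know their values. However, the next phase brings a random sample of the region just abandoned. We insert this sample with a negative weight, so that it cancels the old records in expectation, as a control variate does in Monte Carlo estimation. What remains is sampling noise. Its $\ell_1$ norm may be large, but its $\ell_2$ norm is small, and by Lemma~\ref{lem:sketch} that suffices.

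\paragraph{Protecting heavily weighted records:} The weights reach about $1/\rho$, so noise calibrated to the counters would have scale $1/(\rho\eps)$. But a heavily weighted record lies outside the window, and so it is on a known side of every later query. One exact counter undoes its direct effect. The record then matters only through hash collisions, which have probability about $1/s$. To turn this average bound into pure DP, we keep the hash functions secret and read only one bit from each sketch, through randomized response~\cite{Warner65}.

\paragraph{Outline:} Definition~\ref{def:params} fixes the parameters. Lemma~\ref{lem:identity} shows that the weights do not change the ranks being estimated, and Lemma~\ref{lem:privacy} bounds the privacy loss of one record. Lemmas~\ref{lem:cancel} and~\ref{lem:window} are the two halves of an induction that controls the windows. Theorem~\ref{thm:upper} collects the guarantees.

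\begin{definition}[Parameters]\label{def:params}
Let $\beta\in(0,1)$ be the failure probability, and let $\lambda=\log(nU/\beta)$.
\begin{enumerate}
\item \textbf{Tags.} Let $T=2^{\lceil\log(2n^2/\beta)\rceil}$ and $d=\lceil\log(UT)\rceil$. To break ties, each value $x$ is replaced on arrival by $(x-1)T+\text{tag}\in[2^d]$, with an independent uniform tag in $[T]$.

\item \textbf{Phases.} Let $\kappa=1+1/(\eps s)$. Let $\rho$ be the largest power of two that is at most $\min\{1/2,\ (\kappa s)^{2/3}k^{-1/3}\}$. Set $\tau_0=0$ and let $\tau_1<\dots<\tau_J$ be the sequence
\[
2^{-\lceil\log n\rceil},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1-\rho,\ 1 .
\]
It doubles up to $1/2$, and then $1-\tau_j$ halves down to $\rho$. Put $p_j=\tau_j-\tau_{j-1}$, $w_0=1$, and $w_j=\tau_j/p_{j+1}$ for $1\le j<J$.

\item \textbf{Sketches.} Let $u$ be the least odd integer with $u\ge32\ln(8Jd(n+1)/\beta)$. There are $Q=2Jdu$ independent sketches. Their width $B$ is the least power of two with $B\ge2000\,ds$.

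\item \textbf{Tolerances.} Let
\begin{equation}\label{eq:Gamma}
\Gamma=\Big\lceil\frac{\sqrt{uk\rho}}{s}+\frac{128\,dJ^2u}{\rho}+\frac{2Q(\kappa-1)}{\rho}+\frac{3Q(J+1)}{\eps}\Big\rceil,
\qquad
e_j=\Gamma+\sqrt{uk(1-\tau_j)} .
\end{equation}
Let $\varphi(v)=\frac12+\frac14\max\{-1,\min\{v,1\}\}$.

\item \textbf{Weights.} The window chosen after phase $j$ is $I_j=(a_j,b_j]$, and $R_j=I_{j-1}\setminus I_j$ is the region abandoned at that time, with $R_0=\emptyset$. A point $x$ arriving in phase $j$ has weight $\omega_j(x)=1$ if $x\in I_{j-1}$, weight $\omega_j(x)=-w_{j-1}$ if $x\in R_{j-1}$, and weight $0$ otherwise.
\end{enumerate}
\end{definition}

Each of $d$, $J$ and $u$ is $O(\lambda)$. The $w_j$ are integers, and for $1\le j<J$ the schedule satisfies
\begin{equation}\label{eq:schedule}
\tau_{j+1}\le2\tau_j,\qquad
1-\tau_{j-1}\le2(1-\tau_j),\qquad
1\le w_j\le\min\Big\{\frac1\rho,\frac{2}{1-\tau_j}\Big\}.
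\end{equation}

\begin{algorithm}[t]
\caption{\alg: a private quantile by cancellation}\label{alg:main}
\SetKwProg{Fn}{Function}{:}{}
\KwData{a stream of $n$ values from $\calX$}
\KwIn{$k,s,\eps,\beta$}
Draw phase lengths $(n_1,\dots,n_J)\sim\mathrm{Multinomial}(n;p_1,\dots,p_J)$\;
Create $Q$ empty sketches, and set $C\leftarrow0$ and $(a_0,b_0)\leftarrow(0,2^d)$\;
\For{$j=1,\dots,J$}{
  \For{each of the next $n_j$ tagged values $x$}{
    Add mass $\omega_j(x)$ at $x$ to every sketch\;
    \lIf{$x\le a_{j-1}$}{$C\leftarrow C+1-\omega_j(x)$}
  }
  $a_j\leftarrow\search(a_{j-1},\,b_{j-1},\,\lfloor\tau_jk-3e_j\rfloor)$\;
  $b_j\leftarrow1+\search(a_j,\,b_{j-1},\,\lceil\tau_jk+3e_j\rceil)$\;
}
\Return $\min\{U,\lceil b_J/T\rceil\}$\;
\BlankLine
\Fn{$\search(lo,hi,z)$}{
  \While{$hi-lo>1$}{
    $y\leftarrow\lfloor(lo+hi)/2\rfloor$\;
    Take the next $u$ sketches that have never been read\;
    From each, draw a bit that is $1$ with probability $\varphi\big((\hat\mu(y)+C-z)/\Gamma\big)$\;
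    \leIf{most of these bits are $1$}{$hi\leftarrow y$}{$lo\leftarrow y$}
  }
  \Return $lo$\;
}
\end{algorithm}

Call one iteration of the loop in \search{} a \emph{test}, and call the two searches after phase $j$ \emph{stage $j$}. There are at most $2Jd$ tests, so $Q$ sketches suffice. On every input the windows are nonempty and nested. Let $\mu_j$ be the signed measure held in the sketches after phase $j$. Let $F_j(y)$ be the number of records in phases $1,\dots,j$ whose tagged value is at most $y$.

\begin{lemma}\label{lem:identity}
In every test of stage $j$, on every input, $\hat\mu(y)+C=F_j(y)+\Err_y(\mu_j)$.
\end{lemma}

\begin{proof}
We check that a record $x$ of phase $i\le j$ contributes $\ind[x\le y]$ to $\mu_j([y])+C$. If $x\in I_{i-1}$, it has weight one and does not affect $C$. Otherwise we use $a_{i-1}<y<b_{i-1}$. A record with $x\le a_{i-1}$ contributes $\omega_i(x)+(1-\omega_i(x))=1$, and a record with $x>b_{i-1}$ contributes $0$.
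\end{proof}

\subsection{Privacy}

A \emph{labelled dataset} $Y$ is a multiset of pairs (tagged value, phase). The \emph{transcript} is the sequence of all bits drawn in \search, and it determines the output. Its distribution $P_Y$ depends only on the labelled dataset. We define $P_Y$ for labelled datasets of any size by keeping all parameters fixed.

\begin{lemma}\label{lem:privacy}
If $Y'$ is obtained from $Y$ by adding one record in phase $j$, then for every transcript $t$,
\[
e^{-\eps_j}P_Y(t)\le P_{Y'}(t)\le e^{\eps_j}P_Y(t),
\qquad\text{where}\quad
\eps_j=\frac Q\Gamma\Big(1+\frac{w_{j-1}}s\Big).
\]
\end{lemma}

\begin{proof}
Fix an initial segment of the transcript. It determines the stage $i$ of the next bit, its query $y$ and target $z$, and the weight functions $\omega_1,\dots,\omega_i$. None of these depends on the dataset. The hash functions of the next sketch have not influenced the segment. So by Lemma~\ref{lem:identity}, the next bit is $1$ with conditional probability
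\[
\Ex\,\varphi\Big(\frac{F_i(y)+\Err_y(\mu_i)-z}{\Gamma}\Big)\in\Big[\frac14,\frac34\Big],
\]
where the expectation is over fresh hash functions.

The added record changes $F_i(y)$ by at most $1$. It changes $\mu_i$ by a point mass of absolute weight at most $w_{j-1}$. By Lemma~\ref{lem:sketch}, the expected absolute change in $\Err_y(\mu_i)$ is at most $dw_{j-1}/B\le w_{j-1}/s$. Since $\varphi$ is $\frac14$-Lipschitz, the conditional probability changes by at most $\eps_j/(4Q)$. Both values of the bit have probability at least $\frac14$ under both datasets, so the likelihood ratio in either direction is at most $1+\eps_j/Q$. Multiply over the at most $Q$ bits.
\end{proof}

\subsection{Accuracy}

Now let the dataset be in random order. Because the phase lengths are multinomial, its records are assigned to phases independently, with probabilities $p_1,\dots,p_J$.

For $A\subseteq[2^d]$, let $N(A)$ be the number of tagged values in $A$. Let $N_j(A)$, $N_{\le j}(A)$ and $N_{>j}(A)$ count those in the indicated phases. Given the tags, these three counts are binomial, with means $p_jN(A)$, $\tau_jN(A)$ and $(1-\tau_j)N(A)$.

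Call the tags and phases \emph{regular} if the tagged values are distinct and \eqref{eq:chernoff} holds for all three counts, for every $j$ and every $A$ that is a union of at most two intervals. Two tags coincide with probability at most $\beta/4$. The sets $A$ cut out at most $(n+1)^4$ subsets of the data, and $3J(n+1)^4\cdot2e^{-u/2}\le\beta/4$. So regularity holds with probability at least $1-\beta/2$.

For the next two lemmas, fix regular tags and phases. Let $x^*$ be the $k$th smallest tagged value. Applying \eqref{eq:conseq} to $N_{>j}([x^*])=k-F_j(x^*)$ gives
\begin{equation}\label{eq:drift}
|F_j(x^*)-\tau_jk|\le e_j .
\end{equation}
Call the window $I_j$ \emph{good} if $x^*\in I_j$ and $\tau_jN(I_j)\le21e_j$. The window $I_0$ is good.

\begin{lemma}[Cancellation]\label{lem:cancel}
Fix $j\in[J]$ and good nested windows $I_0,\dots,I_{j-1}$. For every $0<y<2^d$, a fresh sketch satisfies $\Ex|\Err_y(\mu_j)|\le e_j/4$.
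\end{lemma}

\begin{proof}
We first record two bounds, valid for $1\le i\le j$:
\begin{equation}\label{eq:two}
\tau_iN(I_{i-1})\le42\,e_{i-1},\qquad e_{i-1}\le2s\,e_i .
\end{equation}
The first follows from $\tau_1n\le1$ if $i=1$, and from \eqref{eq:schedule} and goodness if $i>1$. The second follows from \eqref{eq:schedule} if $i<J$. For $i=J$ it reads $e_{J-1}\le2s\Gamma$, which always holds because $\sqrt{uk\rho}\le s\Gamma$.

By the definition of the weights, $\mu_j=\nu+\sum_{i=1}^{j-1}\nu_i$, where
\[
\nu(A)=N_{\le j}(A\cap I_{j-1}),\qquad
\nu_i(A)=N_{\le i}(A\cap R_i)-w_iN_{i+1}(A\cap R_i).
\]

\emph{Inside the window.} By \eqref{eq:conseq} and \eqref{eq:two}, $\|\nu\|_1\le84e_{j-1}+u\le170\,s\,e_j$. Lemma~\ref{lem:sketch} gives $\Ex|\Err_y(\nu)|\le170\,e_j/2000\le e_j/8$.

\emph{An abandoned region.} Let $A$ be a dyadic interval. The set $A'=A\cap R_i$ is a union of at most two intervals. Since $\tau_i=w_ip_{i+1}$, the means cancel:
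\[
\nu_i(A)=\big(N_{\le i}(A')-\tau_iN(A')\big)-w_i\big(N_{i+1}(A')-p_{i+1}N(A')\big).
\]
By \eqref{eq:chernoff},
\[
\nu_i(A)^2\le2u\big(N_{\le i}(A')+\tau_iN(A')\big)+2uw_i^2\big(N_{i+1}(A')+p_{i+1}N(A')\big).
\]
The right side is additive in $A$. Sum it over a level and apply \eqref{eq:conseq} to $R_i$. This gives
\begin{align*}
\|\nu_i\|_*^2
&\le2u\big(3\tau_iN(R_i)+u\big)+2uw_i^2\big(3p_{i+1}N(R_i)+u\big)\\
&\le12\,u\,w_i\tau_iN(R_i)+4u^2w_i^2
\ \le\ 504\,u\,w_ie_{i-1}+4u^2/\rho^2,
\end{align*}
where the last step uses $R_i\subseteq I_{i-1}$ and \eqref{eq:two}. By \eqref{eq:schedule} and $1-\tau_i\ge\rho$,
\[
w_ie_{i-1}\le\frac\Gamma\rho+2\sqrt{\frac{2uk}{1-\tau_i}}\le\frac{3e_{J-1}}{\rho}\le\frac{6s\Gamma}{\rho}.
\]
As $u/\rho\le\Gamma$, we obtain $\|\nu_i\|_*^2\le4000\,us\Gamma/\rho$. Lemma~\ref{lem:sketch} and \eqref{eq:Gamma} now give
\[
\Ex|\Err_y(\nu_i)|\le\sqrt{2du\Gamma/\rho}\le\Gamma/(8J).
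\]
By linearity, $\Ex|\Err_y(\mu_j)|\le e_j/8+\Gamma/8\le e_j/4$.
\end{proof}

\begin{lemma}\label{lem:window}
With probability at least $1-\beta/4$ over the sketches and the bits, all windows are good.
\end{lemma}

\begin{proof}
Say that a test of stage $j$ \emph{errs} if it sets $lo\leftarrow y$ although $F_j(y)\ge z+2e_j$, or sets $hi\leftarrow y$ although $F_j(y)\le z-2e_j$.

Condition on the transcript before a test of stage $j$, and suppose that $I_0,\dots,I_{j-1}$ are good. By Lemma~\ref{lem:cancel} and Markov's inequality, each sketch has error at most $e_j$ with probability at least $\frac34$. Suppose $F_j(y)\ge z+2e_j$. Since $e_j\ge\Gamma$, each bit is $1$ with probability at least $\frac34\cdot\frac34+\frac14\cdot\frac14=\frac58$, independently of the others. The case $F_j(y)\le z-2e_j$ is symmetric. By Hoeffding's inequality, the test errs with probability at most $e^{-u/32}\le\beta/(8Jd)$. There are at most $2Jd$ tests, so it remains to show that $I_j$ is good if $I_{j-1}$ is good and no test of stage $j$ errs.

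Either $a_j=a_{j-1}$, or a test of the first search set $lo\leftarrow a_j$. In the second case $F_j(a_j)<\tau_jk-e_j\le F_j(x^*)$ by \eqref{eq:drift}. In both cases $a_j<x^*$. Likewise, either $b_j=b_{j-1}$ or $F_j(b_j)>\tau_jk+e_j\ge F_j(x^*)$. Hence $x^*\in I_j$.

The first search ends with $hi=a_j+1$. This value is either $b_{j-1}\ge x^*$ or was set by a test. In both cases $F_j(a_j+1)\ge\tau_jk-5e_j-1$. The second search ends with $lo=b_j-1$, which is either $a_j<x^*$ or was set by a test. So $F_j(b_j-1)\le\tau_jk+5e_j+1$. The tagged values are distinct, and therefore $N_{\le j}(I_j)\le10e_j+4$. By \eqref{eq:conseq}, $\tau_jN(I_j)\le20e_j+8+u\le21e_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda=\log(n|\calX|/\beta)$. There is a one-pass $\eps$-DP algorithm that uses $O(s\lambda^6)$ bits on every stream and, for every dataset in random order, has rank error $O(\lambda^4\,\Phi(k,s,\eps))$ with probability at least $1-\beta$.
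\end{theorem}

\begin{proof}
If $\Phi(k,s,\eps)=k$, output $1$. Otherwise run Algorithm~\ref{alg:main}.

\emph{Privacy.} Fix the phase lengths and the tags, which are drawn independently of the stream. Two neighboring streams give labelled datasets that arise from a common one by adding a record in the same phase $j$. By Lemma~\ref{lem:privacy}, the privacy loss is at most $2\eps_j\le2Q(1+1/(\rho s))/\Gamma$. This is at most $\eps$ by \eqref{eq:Gamma}, since $\kappa-1=1/(\eps s)$.

\emph{Memory.} There are $QdB=O(s\lambda^5)$ counters. Each is an integer of absolute value at most $n/\rho$, and so takes $O(\lambda)$ bits. The hash functions, phase lengths and remaining variables fit within the same bound.

\emph{Accuracy.} With probability at least $1-\beta$, the tags and phases are regular and $I_J$ is good. Since $\tau_J=1$ and $e_J=\Gamma$, we then have $k\le F_J(b_J)\le k+21\Gamma$. The output $y$ satisfies $|\{i:x_i<y\}|\le F_J(b_J)\le|\{i:x_i\le y\}|$, so its rank error is at most $21\Gamma$. The choice of $\rho$ gives $\sqrt{k\rho}/s\le(\kappa k/s^2)^{1/3}$ and $\kappa/\rho\le2\kappa+2(\kappa k/s^2)^{1/3}$. As $\kappa\le2/\eps$,
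\begin{equation}\label{eq:final}
\Gamma=O(\lambda^4)\Big(\frac{\sqrt{k\rho}}s+\frac\kappa\rho+\frac1\eps\Big)
=O(\lambda^4)\Big(\Big(\frac{\kappa k}{s^2}\Big)^{1/3}+\frac1\eps\Big).
\end{equation}
Finally, $(\kappa k/s^2)^{1/3}\le(k/s^2)^{1/3}+(k/\eps)^{1/3}/s$.
\end{proof}

For records in $\calX^m$, run one copy per column with parameters $\eps/m$ and $\beta/m$. By composition this is $\eps$-DP. It uses $\tilde O(sm)$ bits and has error $\tilde O(\Phi(k,s,\eps/m))$ in all columns at once.

\section{A Matching Lower Bound}\label{sec:lower}

We prove the lower bound directly for $m$ columns. A reader interested in a single quantile may take $m=1$.

Throughout this section $U\ge n$, and $m,s,E$ are positive integers. The algorithm $\calA$ reads records from $\calX^m$ and uses $S\le sm\log U$ bits. For every dataset in random order, with probability at least $2/3$, its rank error is at most $E$ in every column. We call $\calA$ \emph{private} if it is $(\eps,\delta)$-DP with
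\[
\delta\le\eps\,e^{-m}/(10m).
\]

We may assume that $n=2k-1$. Indeed, given a stream of length $2k-1$, insert $n-2k+1$ records $(U,\dots,U)$ at uniformly random positions and run $\calA$. This preserves random order, rank errors, privacy and memory.

\paragraph{The idea:} We place $K$ groups of identical records, with secret values, near the median. The number of small records decides which group is the answer. When $r$ records remain, that number is still uncertain by about $\sqrt r$, so about $\sqrt r/E$ groups remain plausible. This is the type of instance used by Guha and McGregor~\cite{GM09}.

A non-private algorithm can wait and read the secret from a late record. But when $r$ is about $(nm/\eps)^{2/3}$, only about $m/\eps$ of the last $r$ records belong to plausible groups. A private algorithm must retain some chance of success when these are erased, and so it must remember the secrets. We erase the late records of all $K$ groups. Erasing only the correct group would not be enough, since its secret could be recovered from a stored sum of the secrets. \alg{} exploits just this kind of cancellation.

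We begin with the usual packing argument~\cite{HT10}, which does not involve memory.

\begin{lemma}\label{lem:packing}
If $\calA$ is private, then $E\ge\min\{k/2,\ m/(40\eps)\}$.
\end{lemma}

\begin{proof}
Suppose not. Then $E\le k-2$, and $t=2E+2$ satisfies $t\eps\le m/10$. For $b\in\{1,2\}^m$, take the dataset with $t$ records equal to $b$, with $k-E-1$ records $(1,\dots,1)$, and with all others $(2,\dots,2)$. An accurate output equals $1$ in exactly the columns where $b$ does. Fix one of these datasets. On it, some pattern $b$ is output with probability at most $2^{-m}$. Applying \eqref{eq:group} to each order and averaging gives $2/3\le e^{m/10}(2^{-m}+e^{-m}/100)<0.56$, a contradiction.
\end{proof}

\begin{definition}[Hard instance]\label{def:hard}
Let
\[
g=2E+2,\qquad K=1500s,\qquad G=Kg,\qquad r=100G^2,\qquad M=\lfloor(U-2)/K\rfloor,
\]
and assume $r\le n$. Then $K\le\sqrt U/40$, so $M\ge\sqrt U\ge10G\ge180^2$. Choose independent uniform secrets $z_{i,c}\in[M]$ and indices $c_i\in[K]$, for $i\in[m]$ and $c\in[K]$. Put $v_{i,c}=1+(c-1)M+z_{i,c}$.

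The dataset has $G$ \emph{inner} records: group $c$ consists of $g$ copies of $(v_{1,c},\dots,v_{m,c})$. The other $N=n-G$ records are \emph{outer}. Independently for each column $i$, a uniformly random set of
\[
\ell(c_i)=k-(c_i-1)g-(E+1)
\]
outer records has value $1$ in that column, and the others have value $U$. The records are streamed in random order. The last $r$ positions form the \emph{suffix}, and the rest form the \emph{prefix}.
\end{definition}

In column $i$, exactly $k-E-1$ values are smaller than $v_{i,c_i}$, and exactly $k+E+1$ are at most $v_{i,c_i}$. So the only accurate output is $v^*=(v_{1,c_1},\dots,v_{m,c_m})$.

For the next two lemmas, fix the order, that is, the position of each record. Let $\xi_i$ be the string of values in column $i$ at the outer positions of the prefix. Let $\pi_i=\max_c\pr[c_i=c\mid\xi_i]$. The random variables $\pi_i$ are independent, and each is at least $1/K$.

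\begin{lemma}\label{lem:index}
$\Ex[K\pi_i]\le2$.
\end{lemma}

\begin{proof}
Let $r'\ge r-G\ge81G^2$ be the number of outer positions in the suffix. Let $P_\ell$ be the law of $\xi_i$ when $\ell$ outer records have value $1$. Then $P_\ell(\xi)=\binom{r'}{y}/\binom N\ell$, where $y$ is $\ell$ minus the number of ones in $\xi$. Put $a=(r'+1)(\ell+1)/(N+1)$. On the support of $P_\ell$,
\[
1-\frac{P_{\ell+1}(\xi)}{P_\ell(\xi)}
=1-\frac{(r'-y)(\ell+1)}{(y+1)(N-\ell)}
=\frac{N+1}{N-\ell}\cdot\frac{y+1-a}{y+1}.
\]
Let $k-G\le\ell\le k$. Since $G\le\sqrt n/10$, we have $(N+1)/(N-\ell)\le3$ and $a\ge r'/3$. Under $P_\ell$, the variable $y$ is hypergeometric, with mean $r'\ell/N\le a$ and variance at most $r'/4$. The total variation distance is the expected positive part of the displayed quantity, so
\[
\TV(P_\ell,P_{\ell+1})\le\frac3a\,\Ex(y+1-a)_+\le\frac{9}{r'}\Big(1+\frac{\sqrt{r'}}2\Big)\le\frac9{\sqrt{r'}}\le\frac1G .
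\]
Every $\ell(c)$ lies in $[k-G,k]$. Therefore
\[
\Ex[K\pi_i]=\sum_\xi\max_cP_{\ell(c)}(\xi)
\le\sum_\xi\Big(P_{k-G}(\xi)+\sum_{\ell=k-G}^{k-1}\big(P_{\ell+1}(\xi)-P_\ell(\xi)\big)_+\Big)\le2.\qedhere
\]
\end{proof}

The next proof uses the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW17}; see also~\cite{CDGS18}. We include the short argument.

\begin{lemma}\label{lem:memory}
Fix $H\subseteq[K]$ with $|H|\le K/180$. Form the stream $\tilde x$ by replacing with $(1,\dots,1)$ every inner record in the suffix whose group is not in $H$. Then $\pr[\calA(\tilde x)=v^*]\le30^{-m}+32^{-m}$.
\end{lemma}

\begin{proof}
Fix the coins of $\calA$, the strings $\xi_1,\dots,\xi_m$, and the secrets of the groups in $H$. The remaining secrets form a uniform vector $z\in[M]^\Lambda$, where $\Lambda=[m]\times([K]\setminus H)$. The state of $\calA$ after the prefix is a function of $z$. The indices $c_i$ and the suffix of $\tilde x$ are jointly independent of $z$.

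We split the preimage of each state into parts. Let $\Omega$ be what remains of the preimage, and repeat the following while $\Omega$ has density at least $2^{-S-5m}$ in $[M]^\Lambda$. Choose an inclusion-maximal $V\subseteq\Lambda$ such that some value of $z_V$ has probability at least $M^{-|V|/2}$ under the uniform distribution on $\Omega$. (The empty set has this property.) Remove from $\Omega$ the vectors with that value, and make them a part. This construction has three properties.
\begin{itemize}
\item The vectors left over from all preimages have total density at most $2^{-5m}=32^{-m}$.
\item A part has density at most $M^{-|V|}$ and at least $2^{-S-5m}M^{-|V|/2}$. So $|V|\le2(S+5m)/\log M\le8sm\le mK/180$.
\item By maximality, within a part, any value of $z_{V'}$ with $V'\cap V=\emptyset$ has probability at most $M^{-|V'|/2}$.
\end{itemize}

Condition on $z$ lying in a given part, and let $V_i=\{c:(i,c)\in V\}$. The state is now fixed, so the output is a function of the suffix of $\tilde x$. Given that suffix and the indices, the output equals $v^*$ with probability at most $\prod_i\big(\ind[c_i\in H\cup V_i]+M^{-1/2}\big)$. The indices are independent given the strings $\xi_i$. Averaging over them gives the bound
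\[
\prod_i\Big(\pi_i\big(|H|+|V_i|\big)+M^{-1/2}\Big)
\le\prod_iK\pi_i\cdot\prod_i\Big(\frac{|H|+|V_i|}{K}+M^{-1/2}\Big)
\le60^{-m}\prod_iK\pi_i .
\]
The first step uses $K\pi_i\ge1$. The second is the inequality of arithmetic and geometric means, as the $m$ factors average at most $3/180$. By Lemma~\ref{lem:index} and independence, the expectation of this bound over the $\xi_i$ is at most $30^{-m}$. Adding the leftover density proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $|\calX|\ge n$, and let $m,s,E$ be positive integers. Suppose a one-pass algorithm for records in $\calX^m$ uses at most $sm\log|\calX|$ bits and, for every dataset in random order, has rank error at most $E$ in all columns with probability at least $2/3$. Then $E\ge c_0(k/s^2)^{1/3}$. If the algorithm is also $(\eps,\delta)$-DP with $\delta\le\eps e^{-m}/(10m)$, then
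\[
E\ge c_0\,\Phi(k,s,\eps/m).
\]
\end{theorem}

\begin{proof}
Assume $n=2k-1$ as above, and take $g=\Theta(E)$, $G=\Theta(sE)$ and $r=\Theta(s^2E^2)$ from Definition~\ref{def:hard}.

\emph{First we show that $s^2E^3=\Omega(n)$.} This is immediate if $gr>n/1800$. Otherwise $r\le n$, and we may draw a stream $x$ from the hard instance. Let $H$ be the set of groups that have a record in the suffix. It depends only on the order, and $\Ex|H|\le Kgr/n$. So $|H|\le K/180$ with probability at least $9/10$. For such orders Lemma~\ref{lem:memory} applies with $\tilde x=x$. Thus $\calA$ succeeds with probability at most $\frac1{10}+\frac1{30}+\frac1{32}<\frac23$, a contradiction.

Now let $\calA$ be private. If $E\ge k/2$ we are done, so by Lemma~\ref{lem:packing} we may assume $E\ge m/(40\eps)$.

\emph{Next we show that $s^3E^3=\Omega(nm/\eps)$.} If $r>n$, then $s^3E^3=\Omega(nE)=\Omega(nm/\eps)$. The bound is also immediate if $Gr>nm/(10\eps)$. Otherwise draw $x$ from the hard instance. The expected number of inner records in the suffix is $Gr/n$, so with probability at least $9/10$ there are at most $m/\eps$ of them. Fix such an order and take $H=\emptyset$. Then $x$ and $\tilde x$ differ in at most $m/\eps$ positions. Apply \eqref{eq:group} to each realization of the instance, average, and use Lemma~\ref{lem:memory}:
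\[
\pr[\calA(x)=v^*]\le e^m\big(30^{-m}+32^{-m}+m\delta/\eps\big)\le\frac e{30}+\frac e{32}+\frac1{10}<0.3 .
\]
So $\calA$ succeeds with probability less than $0.4$ overall, a contradiction.

Hence $E$ is at least a constant times each of $(k/s^2)^{1/3}$, $(km/\eps)^{1/3}/s$ and $m/\eps$.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $|\calX|=n$ be large. Consider the median in random order, with rank error $E=\lceil n^{1/3}\log^5n\rceil$ and success probability $2/3$.
\begin{enumerate}
\item For one column, $O(\log^6n)$ bits suffice without privacy. For $\eps=n^{-1/3}$ and any $0\le\delta\le\eps/30$, the optimal memory under $(\eps,\delta)$-DP is $\tilde\Theta(n^{1/9})$ bits.
\item For $m=\lfloor n^{1/3}\rfloor$ columns, $\tilde O(m)$ bits suffice without privacy. The optimal memory under $1$-DP is $\tilde\Theta(m\,n^{1/9})$ bits.
\end{enumerate}
\end{corollary}

\begin{proof}
For the non-private bounds, apply Theorem~\ref{thm:upper} to each column with $s=1$ and privacy parameter $1$. For the private upper bounds, apply it with $s=\lceil n^{1/9}\rceil$ and privacy parameter $n^{-1/3}$ or $1/m$. In each case we take $\beta=1/(3n)$, and $\Phi=O(n^{1/3})$. For the lower bounds, $E<c_0k$, so Theorem~\ref{thm:lower} gives $s=\Omega(n^{4/9}/E)$.
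\end{proof}

\section{Secretly Shuffled Streams}\label{sec:shuffle}

The lower bound relies on the algorithm having to protect a record that is known to arrive late. Suppose instead that a trusted party permutes the records in secret. Call an algorithm \emph{$\eps$-DP after shuffling} if the mechanism that permutes its input uniformly and then runs the algorithm is $\eps$-DP. A record now receives a large weight only with a correspondingly small probability. We can use this as in amplification by subsampling~\cite{KLNRS11}.

\begin{theorem}\label{thm:shuffle}
Let $\Psi=\min\{k,\ (k/s^2)^{1/3}+1/\eps\}$. There is an algorithm that is $\eps$-DP after shuffling, uses $O(s\lambda^6)$ bits, and has rank error $O(\lambda^4\Psi)$ with probability at least $1-\beta$. Conversely, let $|\calX|\ge n$. If an algorithm is $\eps$-DP after shuffling, uses at most $s\log|\calX|$ bits, and has rank error at most $E\ge1$ with probability $2/3$ on every dataset, then $E=\Omega(\Psi)$.
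\end{theorem}

\begin{proof}
If $\Psi=k$, output $1$. Otherwise run Algorithm~\ref{alg:main} with $\kappa=1$ in Definition~\ref{def:params}. The proofs of the memory and accuracy bounds are unchanged, and \eqref{eq:final} gives the stated error.

For privacy, consider two datasets that differ in one record. Condition on all tags and on the phases of the other records, which form a labelled dataset $Y$. The remaining record falls in phase $j$ with probability $p_j$. By \eqref{eq:Gamma}, $\eps_j\le2Q/(\rho\Gamma)\le1$. Since $p_jw_{j-1}\le1$ for all $j$,
\[
\bar\eps:=\sum_jp_j\eps_j\le Q(1+J)/\Gamma\le\eps/3 .
\]
By Lemma~\ref{lem:privacy}, under either dataset the probability of a transcript $t$ lies between $P_Y(t)\sum_jp_je^{-\eps_j}$ and $P_Y(t)\sum_jp_je^{\eps_j}$. The first sum is at least $e^{-\bar\eps}$ by convexity. The second is at most $1+2\bar\eps\le e^{2\bar\eps}$. So the two probabilities differ by a factor of at most $e^{3\bar\eps}\le e^\eps$.

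For the converse, the first bound of Theorem~\ref{thm:lower} does not use privacy. The proof of Lemma~\ref{lem:packing} goes through with \eqref{eq:group} applied to the shuffled mechanism.
\end{proof}

In particular, the task in part 1 of Corollary~\ref{cor:sep} takes only $O(\log^6n)$ bits after a secret shuffle.

\section{Conclusion \& Future Work}

We have determined, up to polylogarithmic factors, how memory, privacy and rank error trade off for one quantile of a randomly ordered stream. The memory bound and the privacy constraint interact only when there are fewer than about $1/\eps$ words, and not at all when the order is secret. Several questions remain.

\begin{description}
\item[Logarithmic factors:] Our upper bound has large constants and high powers of $\log(n|\calX|)$, and we have not tested it experimentally. Much of the loss comes from reading only one bit per sketch. What is the exact dependence on the universe size?
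\item[Several quantiles of one column:] Our lower bound for $m$ columns shows that splitting the privacy budget is optimal there. Quantiles of the same column could share both the sketches and the budget. What is their trade-off?
\item[Many columns under approximate privacy:] Theorem~\ref{thm:lower} needs $\delta$ exponentially small in $m$. For larger $\delta$, is the optimal error $\tilde\Theta(\Phi(k,s,\eps/\sqrt m))$?
\item[Unknown length:] The phase schedule depends on $n$. What can be achieved when $n$ is unknown, or when an estimate must be released after every record?
\end{description}

\end{document}
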